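# The Sharp Penalty for Clustering Spherical Harmonic Shapes from Voxel Images

Claude

*Autonomous unpublished manuscript*

## Abstract

Cell shapes are recorded on a voxel grid, so the error in an extracted boundary point is a rounding error. The criterion CLUSBIC clusters shapes through spherical harmonic regressions and charges a multiple of $\log N$ per cluster, where $N$ is the number of boundary points. Its consistency theory assumes independent errors. We determine which penalties remain consistent under rounding. Consider stellar shapes whose radius about a known origin has harmonic degree at most $L$, with $L\ge3$, imaged at a common increasing resolution $R$. A nondecreasing penalty $a(N)$ is consistent for every finite collection of such shapes if and only if $a(N)/N^{L/(L+1)}\to\infty$ and $a(N)=o(N\log N)$. In particular, for an explicit shape aligned with the grid, CLUSBIC puts identical copies in separate clusters with probability tending to one. The main step is a lattice point bound of order $R^{2-1/(L+1)}$, which needs no convexity and is best possible.

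## Introduction

Mirshahi, Partovi-Nia and Asgharian [1] treat shape clustering as model selection among linear models. They introduce CLUSBIC, argue that it is consistent for Gaussian errors and for other smooth error laws, and apply it to 3D images of HeLa cells. In an image, however, more observations come from finer voxels, and rounding errors at neighbouring voxels are dependent. It is natural to ask whether the consistency theorem extends to these errors.

Digitization errors are lattice point remainders, a connection used in image analysis by Klette and Žunić [2]; see [3] for a survey of the number theory. A flat boundary point with a rational normal is known to produce a large secondary term. This goes back to Randol [4], Krätzel [5] and Colin de Verdière [6], and our examples use the same mechanism. Bounds for convex bodies with flat points are given in [7, 8]. Without convexity, there are results for particular bodies such as the torus [9], and general bounds for analytic boundaries [10].

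To choose a penalty one needs the exact worst case over the class being fitted. Bodies of harmonic degree $L$ can be nonconvex, can touch a plane along a whole curve, and can have degenerate flat points. We show that none is worse than one explicit surface of revolution. The reason is that a spherical polynomial of degree $n$ has degree at most $n$ separately in a stereographic coordinate and in its conjugate. A contact of order greater than $n$ with a plane therefore has a large definite factor in its leading form, and one rescaling resolves it. To our knowledge, neither the resulting exponent for this class nor the penalty threshold has appeared before.

The next section describes the images. Section 1 states the results, Section 2 specializes them to the degree used in [1], and Section 3 concludes. The theorems are proved in Appendices A and B, and the lemmas in Appendix C.

## Shape Modelling

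Fix $L\ge3$ and put $n=L+1$ and $K=n^2$. Let $\mathbf Y(u)\in\mathbb R^K$ list the real spherical harmonics of degree at most $L$. They span the polynomials of degree at most $L$ restricted to the unit sphere. A *shape* is a positive function $r=\mathbf Y^{\mathrm T}\boldsymbol\beta$, which gives the radius in direction $u$ about a known origin.

The voxel sides are the entries of $A/R$, where $A$ is a fixed positive diagonal matrix and $R\to\infty$. In grid coordinates put
$$u(z)=\frac{Az}{|Az|},\qquad F(z)=|Az|-r(u(z)),\qquad B=\{0\}\cup\{F\le0\}.$$
Since $z\cdot\nabla F>0$, the boundary $\Sigma$ of $B$ is a compact analytic surface transversal to the rays from the origin.

The *image* with offset $t\in\mathbb R^3$ is
$$V=\{v\in\mathbb Z^3:(v-t)/R\in B\}.$$
Its *boundary points* are the centres of the exposed voxel faces. These are the points $z=(p-t)/R$, where $p$ is the midpoint of two adjacent lattice points of which exactly one is in $V$.

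Our examples are the following two shapes, each with an associated integer $m\geq 4$:
$$r_1(u)=\int_0^1(1-xu_3)^L\,dx,\qquad m=L+1,$$
$$r_2(u)=\int_0^1(1-x^2u_3^2)^{L/2}\,dx,\qquad m=\frac L2+1\quad(L\ge6\text{ even}).$$

Throughout, $f\ll g$ means $f=O(g)$. All estimates are for large $R$ and are uniform in the offsets. Constants may depend on $A$ and on the shapes.

## 1 Shape Clustering

### 1.1 Linear Models

Each boundary point $z$ gives a response $|Az|$ and a row $\mathbf Y(u(z))^{\mathrm T}$ of the design matrix. The model
$$\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon$$
then holds exactly, with errors $F(z)=O(1/R)$. Independent centred errors of this size would give $\mathbf X^{\mathrm T}\boldsymbol\varepsilon=O_p(1)$. Rounding errors behave as follows.

**Theorem 1.** *For every shape of degree at most $L$, with $L\geq3$, uniformly in $t$:*

1. *$R^{-2}\mathbf X^{\mathrm T}\mathbf X$ tends to a positive definite matrix $\mathbf H$. In particular, the number of boundary points is asymptotic to a positive multiple of $R^2$.*
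2. *$\|\boldsymbol\varepsilon\|^2\asymp1$.*
3. *$\mathbf X^{\mathrm T}\boldsymbol\varepsilon=O(R^{1-1/(L+1)})$.*
4. *$\#V=\operatorname{vol}(B)R^3+O(R^{2-1/(L+1)})$.*

*For $r_1$, neither $O$ can be replaced by $o$.*

*Proof.* See Appendix A, and Step 1 of Appendix B for the last assertion. □

### 1.2 The Criterion

Take $D$ shapes, imaged at the same resolution, with $N$ boundary points in total. The true grouping $\mathbf d_0$ joins two shapes exactly when their coefficients agree. For a grouping $\mathbf d$ with $\mathcal C(\mathbf d)$ clusters, let $\mathrm{RSS}(\mathbf d)$ be the residual sum of squares when one coefficient vector is fitted per cluster. We select a minimizer of
$$N\log\{\mathrm{RSS}(\mathbf d)/N\}+\mathcal C(\mathbf d)\,a(N),\tag{1}$$
where $a$ is positive. The choice $a(N)=K\log N$ is CLUSBIC; see equation (18) of [1].

We take the offsets to be independent and uniform on $[0,1)^3$. A penalty is *consistent* if, for every finite collection of shapes of degree at most $L$, the probability of selecting $\mathbf d_0$ tends to one as $R\to\infty$.

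### 1.3 Consistency

**Theorem 2.** *Take $D\ge2$ copies of $r_1$, or $D\ge2$ copies of $r_2$, with the corresponding $m$. If $a(N)=o(N^{1-1/m})$, then with probability tending to one, (1) selects $D$ singleton clusters. This applies in particular to CLUSBIC.*

**Theorem 3.** *Let $L\ge3$. A nondecreasing penalty $a$ is consistent if and only if*
$$\frac{a(N)}{N^{L/(L+1)}}\to\infty\qquad\text{and}\qquad\frac{a(N)}{N\log N}\to0.\tag{2}$$
*Under (2), once $R$ is large enough for the given collection, $\mathbf d_0$ is selected for all offsets. It also lies on the dendrogram built by greedy merging.*

*Proof.* Both theorems are proved in Appendix B. □

## 2 Application

The HeLa analysis in [1] uses $L=12$. For this degree the penalty must grow faster than $N^{12/13}$.

The extremal shape $r_1$ is very elongated, but the failure also occurs for a plausible cell. When $L=12$, the shape $r_2$ is a flattened body of revolution, about a third as thick as it is wide. Its centroid is the origin and the grid axes are principal axes, as in the alignment used in [1]. Theorem 2 shows that every penalty $o(N^{6/7})$ separates its copies.

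The analysis in [1] also adds Gaussian noise to the extracted boundary. Independent noise $\boldsymbol\eta$ with standard deviation $\sigma/R$, for fixed $\sigma$, satisfies
$$\mathbf X^{\mathrm T}\boldsymbol\eta=O_p(1),\qquad \|\boldsymbol\varepsilon+\boldsymbol\eta\|^2=\|\boldsymbol\varepsilon\|^2+\sigma^2N/R^2+o_p(1).$$
Appendix B uses the errors only through these two quantities. Hence Theorem 2 and the equivalence in Theorem 3 remain true when such noise is added.

## 3 Conclusion

Consistency of CLUSBIC cannot be extended from independent errors to voxel rounding, even when the regression model is exactly right. It can be restored by changing the penalty, and the nondecreasing penalties that work are exactly those satisfying (2).

The threshold is a worst case over shapes and orientations, and the examples have a flat pole facing a grid axis. The results are asymptotic and make no claim about the particular HeLa data. We have not treated an estimated origin or the three-coordinate parametrization of nonstellar shapes.

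## A Proof of Theorem 1

Put $\psi(x)=x-\lfloor x\rfloor-\tfrac12$. Every point of $\Sigma$ lies in a *chart*. This is an open box in which, after permuting and reflecting the coordinates,
$$B=\{z_3\le\zeta(s)\},\qquad F=E(z)\{z_3-\zeta(s)\},\qquad s=(z_1,z_2),$$
with $\zeta$ analytic and $E$ smooth and positive. For $k\in\mathbb Z^2$ and a Lipschitz function $W$ with compact support in the base of the box, put
$$s_k=\frac{k-(t_1,t_2)}R,\qquad \zeta_k=R\zeta(s_k)+t_3,\qquad S(W)=\sum_kW(s_k)\psi(\zeta_k).$$
Write $\omega^\circ(s)=\omega(s,\zeta(s))$ and $\nu=1+|\partial_1\zeta|+|\partial_2\zeta|$. Sums over $z$ run over boundary points.

**Lemma 1.** *For smooth $\omega$ with compact support in a chart:*

- (a) $R^{-2}\sum_z\omega(z)\to\int\omega^\circ\nu\,ds$.
- (b) $R\sum_z\omega(z)F(z)=-S(\omega^\circ E^\circ\nu)+O(R^{3/2})$.
- (c) $\sum_{v\in V}\omega((v-t)/R)=R^3\int_B\omega-S(\omega^\circ)+O(R)$.

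Say that a function has *type $J$* at a point if some partial derivative of order between $2$ and $J$ is nonzero there.

**Lemma 2.** *Let $g_0$ be smooth on an open set $U\subset\mathbb R^2$, and of type $J$ at every point of a compact set $C\subset U$. For all smooth $g$ sufficiently close to $g_0$ in $C^J(U)$,*
$$\sum_{k\in\mathbb Z^2}W\Big(\frac{k-\tau}M\Big)\,\psi\Big(Tg\Big(\frac{k-\tau}M\Big)+\ell(k)\Big)\ll M^{4/3}T^{1/3}+M^2T^{-1/J}.$$
*The bound is uniform over such $g$, over $1\le T\le M$, $\tau\in\mathbb R^2$ and affine $\ell$, and over $W$ supported in $C$ with bounded supremum and Lipschitz constant.*

**Lemma 3.** *Let $g$ be $\zeta$ minus its tangent affine function at $s_0$. Then $g$ vanishes at $s_0$ to an order $\mu$ with $2\le\mu\le2n$. If $\mu>n$, its leading homogeneous form $g_\mu$ has type $\max(2,2n-\mu)$ at every nonzero point.*

**Step 1. The sawtooth sum.** We show that every point of $\Sigma$ has a chart in which, for each fixed $W$,
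$$S(W)\ll R^{2-1/n}.\tag{3}$$
If $\mu\le n$ at the point, apply Lemma 2 to $\zeta$ with $M=T=R$ and $J=n$. This gives $R^{5/3}+R^{2-1/n}$, which suffices.

For the remaining case we first prove a general estimate. Suppose that $g_\mu$ has type $J$ at every nonzero point. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and let $|\cdot|$ be any Euclidean norm. For $\rho_0\ge R^{-1/\mu}$, write
$$1-\chi(|s-s_0|/\rho_0)=\sum_{\rho=\rho_0,2\rho_0,\dots}\big\{\chi(|s-s_0|/2\rho)-\chi(|s-s_0|/\rho)\big\}.$$

In the term indexed by $\rho$, substitute $s=s_0+\rho y$. The weight is then supported in $1\le|y|\le4$, with bounded Lipschitz constant. Moreover, $\rho^{-\mu}g(s_0+\rho y)\to g_\mu(y)$ with all derivatives as $\rho\to0$. In a small enough chart, Lemma 2 therefore applies with $M=R\rho$ and $T=R\rho^\mu$. Summing over $\rho$ gives
$$S\big(W\{1-\chi(|\cdot-s_0|/\rho_0)\}\big)\ll R^{5/3}+R^{2-1/J}\sum_{\substack{\rho=2^i\rho_0\le1\\ i\ge0}}\rho^{2-\mu/J}.\tag{4}$$

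Now let $\mu>n$ and take $\rho_0=R^{-1/\mu}$. The part of $S(W)$ omitted from (4) has $O(R^{2-2/\mu})$ terms, and $2/\mu\ge1/n$. By Lemma 3 there are two cases.

- If $\mu<2n$, we may take $J=n$. The sum over $\rho$ in (4) is then bounded.
- If $\mu=2n$, we may take $J=2$. The last term of (4) is then $O(R^{3/2}\rho_0^{2-n})=O(R^{2-1/n})$.

This proves (3).

**Step 2. The four assertions.** Cover $\Sigma$ by finitely many of these charts and take a smooth partition of unity.

By Lemma 1(a), $R^{-2}\mathbf X^{\mathrm T}\mathbf X$ tends to the integral of $\mathbf Y\mathbf Y^{\mathrm T}$ against a measure with positive density on the sphere. This proves assertion 1.

Assertions 3 and 4 follow from (3) and Lemma 1(b) and (c). For assertion 4, the remaining weight is smooth and supported in the interior of $B$, so it contributes an error $O(R)$ by Poisson summation.

The upper bound in assertion 2 follows from $F(z)=O(1/R)$. For the lower bound, take $0\le\omega\le1$ supported in one chart, with $\omega^\circ\not\equiv0$, and keep only the top face of each column of voxels. Its height in voxel units is $\lfloor\zeta_k\rfloor+\frac12=\zeta_k-\psi(\zeta_k)$. Therefore
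$$\|\boldsymbol\varepsilon\|^2\ge R^{-2}\sum_k(\omega E^2)^\circ(s_k)\,\psi(\zeta_k)^2-O(1/R).$$
We have the identity
$$\psi(x)^2-\tfrac1{12}=-2\int_0^1\psi(x-y)\psi(y)\,dy,$$
and (3) is uniform in $t_3$. The lower bound above thus tends to $\frac1{12}\int(\omega E^2)^\circ>0$. □

## B Proofs of Theorems 2 and 3

Call the north pole of $r_1$ and both poles of $r_2$ the *flat poles*. Let $h$ be the height of the north pole in grid coordinates, and define the $1$-periodic function
$$\Theta(\theta)=\int_0^\infty\psi(\theta-x^m)\,dx.$$

**Lemma 4.** *The function $\Theta$ is bounded, and strictly convex on $[0,1)$. For $r_1$ and $r_2$, every point other than a flat pole has a chart in which $S(W)\ll R^{5/3}$. In a small enough chart at the north pole,*
$$S(W)=R^{2-1/m}\{\kappa W(0)\Theta(Rh+t_3)+o(1)\},\qquad\kappa>0.$$

**Step 1. The cost of a merge.** Since $m\ge4$, we have $R^{5/3}=o(R^{2-1/m})$. The south pole of $r_2$ is the mirror image of its north pole. Lemmas 1(b) and 4 therefore give
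$$\mathbf X^{\mathrm T}\boldsymbol\varepsilon=-\kappa'R^{1-1/m}\big\{\Theta(Rh+t_3)\mathbf Y(e_3)+\iota\,\Theta(Rh-t_3)\mathbf Y(-e_3)+o(1)\big\},\tag{5}$$
where $\kappa'>0$, and $\iota=0$ for $r_1$ and $\iota=1$ for $r_2$. For $r_1$, Lemma 1(c) similarly gives
$$\#V-\operatorname{vol}(B)R^3=-R^{2-1/n}\{\kappa\Theta(Rh+t_3)+o(1)\}.$$
As $\Theta\not\equiv0$, these two formulas prove the last assertion of Theorem 1.

Take $D$ copies of one example, and let $\Theta_i$ be the value of $\Theta(Rh+t_3)$ for image $i$. The $\Theta_i$ are independent, and their common law does not depend on $R$. This law has no atoms, by strict convexity.

For a group $I$ of images, write $\mathbf b_I$ for the pooled least squares estimate, $\mathbf H_I=\sum_{i\in I}\mathbf X_i^{\mathrm T}\mathbf X_i$, and $\bar\Theta_I$ for the mean of the $\Theta_i$. Then
$$\mathbf H_I(\mathbf b_I-\boldsymbol\beta)=\sum_{i\in I}\mathbf X_i^{\mathrm T}\boldsymbol\varepsilon_i,\qquad \mathbf H_I=|I|R^2\{\mathbf H+o(1)\}.$$
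Choose $\mathbf c$ with $\mathbf c^{\mathrm T}\mathbf Y(u)=1+u_3$. By (5), $\mathbf b_I-\boldsymbol\beta=O(R^{-1-1/m})$ and
$$\mathbf c^{\mathrm T}\mathbf H(\mathbf b_I-\boldsymbol\beta)=-2\kappa'R^{-1-1/m}\{\bar\Theta_I+o(1)\}.$$

Merging disjoint groups $I$ and $I'$ increases the residual sum of squares by
$$\begin{aligned}\Delta(I,I')&=\min_{\mathbf b}\sum_{G\in\{I,I'\}}(\mathbf b-\mathbf b_G)^{\mathrm T}\mathbf H_G(\mathbf b-\mathbf b_G)\\&\ge c_0\min(|I|,|I'|)\,R^{-2/m}\{(\bar\Theta_I-\bar\Theta_{I'})^2-o(1)\}.\end{aligned}\tag{6}$$
Here $c_0>0$ does not depend on $D$. For every grouping of the copies we also have $\mathrm{RSS}(\mathbf d)\le\|\boldsymbol\varepsilon\|^2\le C_0D$, with $C_0$ independent of $D$.

**Step 2. Proof of Theorem 2.** Let $\mathbf d_1$ be the grouping into singletons. Any other grouping $\mathbf d$ joins some pair $i\ne j$, so
$$\mathrm{RSS}(\mathbf d)-\mathrm{RSS}(\mathbf d_1)\ge\Delta(\{i\},\{j\}).$$
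Using $\log(x/y)\ge(x-y)/x$, (6) and $N\asymp R^2$, we obtain a constant $c>0$ such that
$$N\log\frac{\mathrm{RSS}(\mathbf d)}{\mathrm{RSS}(\mathbf d_1)}\ge cN^{1-1/m}\Big\{\min_{i\ne j}(\Theta_i-\Theta_j)^2-o(1)\Big\}.$$
The minimum is almost surely positive, and its law does not depend on $R$. The penalty saved by $\mathbf d$ is at most $Da(N)=o(N^{1-1/m})$. Hence $\mathbf d_1$ is selected with probability tending to one. □

**Step 3. Sufficiency in Theorem 3.** Take any finite collection of shapes.

Suppose first that $\mathbf d$ refines $\mathbf d_0$, so that it is over-specified in the sense of [1]. Then $\mathrm{RSS}(\mathbf d)$ is $\|\boldsymbol\varepsilon\|^2$ minus the squared projection of $\boldsymbol\varepsilon$ on the fitted space. By Theorem 1,
$$\mathrm{RSS}(\mathbf d)=\|\boldsymbol\varepsilon\|^2-O(R^{-2/n})\asymp1.$$
Consequently
$$N\log\frac{\mathrm{RSS}(\mathbf d_0)}{\mathrm{RSS}(\mathbf d)}\ll R^{2-2/n}\asymp N^{L/(L+1)}.$$
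A strict refinement pays at least $a(N)$ more than $\mathbf d_0$, so it loses.

Otherwise $\mathbf d$ joins two shapes with different coefficients. Assertions 1 and 2 of Theorem 1 give $\mathrm{RSS}(\mathbf d)\asymp R^2$, and hence
$$N\log\frac{\mathrm{RSS}(\mathbf d)}{\mathrm{RSS}(\mathbf d_0)}=N\log N+O(N).\tag{7}$$
The penalty saved is at most $Da(N)=o(N\log N)$, so $\mathbf d$ loses again.

These estimates are uniform in the offsets. They also show that greedy merging completes all merges within true clusters before making any other merge.

**Step 4. Necessity in Theorem 3.** For a fixed collection, $N/R^2$ tends to a positive constant uniformly in the offsets. We can therefore choose $R$ so that $N$ lies in any prescribed interval $[x,2x]$ with $x$ large.

Put $\gamma=L/(L+1)$, and suppose that $a(N_j)\le CN_j^\gamma$ along a sequence $N_j\to\infty$. Take an even number $D$ of copies of $r_1$, and choose $R$ so that $N\in[N_j/2,N_j]$. By monotonicity, $a(N)\le2CN^\gamma$.

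There are two subintervals of $[0,1)$ such that every value of $\Theta$ on the first exceeds every value on the second by a fixed $\delta>0$. With a positive probability independent of $R$, the phases $Rh+t_3 \bmod 1$ of the first $D/2$ images lie in the first interval and the others lie in the second. Let $\mathbf d$ separate these two halves. On this event, (6) gives, for large $R$,
$$N\log\frac{\mathrm{RSS}(\mathbf d_0)}{\mathrm{RSS}(\mathbf d)}\ge c_1NR^{-2/n}\ge c_2D^{1/n}N^\gamma,$$
with $c_1,c_2>0$ independent of $D$. Fixing $D$ with $c_2D^{1/n}>2C$ contradicts consistency.

Finally, suppose that $a(N_j)\ge cN_j\log N_j$ along a sequence, with $c>0$. Take $D>1+3/c$ distinct shapes, and choose $R$ so that $N\in[N_j,2N_j]$. Then $a(N)\ge(c/3)N\log N$ for large $j$. By (7), the one-cluster grouping beats $\mathbf d_0$ for all offsets. □

## C Supplementary Material

We use the following standard facts.

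(i) Euler's summation formula is
$$\sum_{a<v\le b}\varphi(v)=\int_a^b(\varphi+\psi\varphi')+\psi(a)\varphi(a)-\psi(b)\varphi(b).$$

(ii) If $|\varphi''|\asymp\lambda$ on an interval of length $X$, with $0<\lambda\ll1$, then over the integers of that interval
$$\sum_v\psi(\varphi(v))\ll X\lambda^{1/3}+\lambda^{-1/2}.$$
This is van der Corput's bound [5, 11]. To derive it, combine the Erdős–Turán inequality truncated at $Q\asymp\lambda^{-1/3}$ with the second derivative test. They give the bound
$$\frac{X+1}Q+\sum_{q\le Q}\frac1q\{X(q\lambda)^{1/2}+(q\lambda)^{-1/2}\}.$$

**Proof of Lemma 1.** In the chart, column $k$ is occupied up to height $\lfloor\zeta_k\rfloor$. Put $W_0=\omega^\circ E^\circ$.

*(b)* The top face of column $k$ contributes $-W_0(s_k)\psi(\zeta_k)+O(1/R)$.

For $l=1,2$, put $k'=k+e_l$ and $\delta_k=\zeta_{k'}-\zeta_k=\partial_l\zeta(s_k)+O(1/R)$. The faces between columns $k$ and $k'$ are at the $O(1)$ integer heights $v$ with
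$$\min(\zeta_k,\zeta_{k'})<v\le\max(\zeta_k,\zeta_{k'}).$$
Each contributes $W_0(s_k)\{v-(\zeta_k+\zeta_{k'})/2\}+O(1/R)$. Let $\Psi$ be a periodic primitive of $\psi$. By (i),
$$\sum_v\Big(v-\frac{\zeta_k+\zeta_{k'}}2\Big)=-\frac{|\delta_k|}2\{\psi(\zeta_k)+\psi(\zeta_{k'})\}+\operatorname{sgn}(\delta_k)\{\Psi(\zeta_{k'})-\Psi(\zeta_k)\}.$$
Multiply by $W_0(s_k)$ and sum over $k$. After a shift of index, the first term gives $-S(W_0|\partial_l\zeta|)+O(R)$.

In the second term, replace $\operatorname{sgn}(\delta_k)$ by $\partial_l\zeta(s_k)/\eta$ clipped to $[-1,1]$, with $\eta=R^{-1/2}$. This changes only terms with $|\partial_l\zeta(s_k)|\le\eta$. Each changes by $O(\eta)$, because $\Psi$ is Lipschitz. The new weight has Lipschitz constant $O(1/\eta)$, so summation by parts bounds the new sum by $O(R/\eta)$. The total is $O(R^2\eta+R/\eta)=O(R^{3/2})$, which proves (b).

*(a)* The number of faces between columns $k$ and $k'$ is
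$$|\delta_k|-\operatorname{sgn}(\delta_k)\{\psi(\zeta_{k'})-\psi(\zeta_k)\}.$$
The terms $|\delta_k|$ and the top faces give a Riemann sum for the stated integral.

For the remaining terms, clip as above with a fixed $\eta$. Their weighted sum is $O(R/\eta)$ plus $O(R^2)$ times the area of $\{|\partial_l\zeta|\le2\eta\}$ in a compact neighbourhood of the support. The analytic function $\partial_l\zeta$ is not identically zero. Otherwise $\Sigma$ would contain a segment, and by analyticity a whole line. Its zero set is therefore null, and the area tends to zero with $\eta$.

*(c)* By (i) and one integration by parts, column $k$ contributes
$$R\int_{-\infty}^{\zeta(s_k)}\omega(s_k,x)\,dx-\omega^\circ(s_k)\psi(\zeta_k)+O(1/R).$$
The integral is a smooth, compactly supported function of $s_k$. Poisson summation over $k$ finishes the proof. □

**Proof of Lemma 2.** First consider one variable. Suppose that $|f''|\ll1$ and $|f^{(j)}|\gg1$ on a bounded interval, with $j\ge2$. We claim that, for real $\tau$ and affine $\ell$, uniformly over subintervals,
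$$\sum_v\psi\Big(Tf\Big(\frac{v-\tau}M\Big)+\ell(v)\Big)\ll(MT)^{1/3}+MT^{-1/j}.\tag{8}$$
For $j=2$ this is (ii) with $\lambda=T/M^2$.

Let $j\ge3$. By Rolle's theorem, $f''$ takes each value at most $j-2$ times. The sets $\{|f''|\le\xi\}$ and $\{\xi<|f''|\le2\xi\}$ are thus unions of $O(1)$ intervals. The first has length $O(\xi^{1/(j-2)})$, as one sees by taking a divided difference of $f''$ of order $j-2$ on an interval within it.

Put $\xi_0=T^{-(j-2)/j}$. The set $\{|f''|\le\xi_0\}$ contributes $O(MT^{-1/j}+1)$ trivially. For dyadic $\xi$ with $\xi_0\le\xi\ll1$, fact (ii) with $\lambda=T\xi/M^2$ gives
$$O\big((MT\xi)^{1/3}+M(T\xi)^{-1/2}\big).$$
Both series over $\xi$ are geometric, and summing them proves (8).

Now return to two variables. At each point of $C$, the Taylor form of $g_0$ of some degree $j\in[2,J]$ is nonzero. It cannot vanish at all the vectors $e=(1,b)$ with $b=0,\dots,j$. For one such $e$, therefore, $|(e\cdot\nabla)^jg|\gg1$ on a small disc around the point, for all $g$ close to $g_0$.

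Cover $C$ by finitely many such discs and use a partition of unity. The terms belonging to one disc lie on $O(M)$ lattice lines parallel to its vector $e$. On each line apply (8) and partial summation. Since $T^{-1/j}\le T^{-1/J}$, the lemma follows. □

**Proof of Lemma 3.** Write the tangent plane as $\{b\cdot Az=c\}$. Transversality to rays gives $c\ne0$. On $\Sigma$ we have $Az=r(u)u$, so $g$ is a nonzero constant multiple of
$$p(u)=(b\cdot u)\,r(u)-c,$$
expressed in the local coordinates $s$. This is a polynomial of degree at most $n$. It is not identically zero on the sphere, since it equals $-c$ where $b\cdot u=0$.

Let $w\in\mathbb C$ be a stereographic coordinate vanishing at the direction of contact. Each coordinate of $u$ is a linear combination of $w$, $\bar w$ and $1-w\bar w$, divided by $1+w\bar w$. Hence
$$(1+|w|^2)^np=\sum_{0\le j,k\le n}c_{jk}w^j\bar w^k.$$
The map $s\mapsto w$ is a local diffeomorphism. It preserves the order of vanishing, and changes the leading form by an invertible real linear substitution. Thus $\mu\le2n$, while $\mu\ge2$ by tangency.

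If $\mu>n$, every term with $j+k=\mu$ has $j,k\ge\mu-n$. The leading form is then $|w|^{2(\mu-n)}$ times a real form of degree $2n-\mu$. Each real linear factor of $g_\mu$ therefore has multiplicity at most $2n-\mu$.

Let $y\ne0$. If the Hessian of $g_\mu$ at $y$ is nonzero, then $g_\mu$ has type $2$ there. Otherwise Euler's identity gives $\nabla g_\mu(y)=0$ and $g_\mu(y)=0$. The order of vanishing at $y$ is then the multiplicity of a real linear factor, and so lies between $2$ and $2n-\mu$. □

**Proof of Lemma 4.** The substitution $y=x^m$ and Dirichlet's test show that the integral defining $\Theta$ converges uniformly in $\theta$ and is bounded. For $0\le\theta<1$,
$$\psi(\theta-x^m)=\theta-x^m-\tfrac12+\#\{j\ge0:j+\theta<x^m\}.$$
For an integer $Q\geq1$, its integral over $[0,Q^{1/m}]$ is an affine function of $\theta$ minus $\sum_{0\le j<Q}(j+\theta)^{1/m}$. Letting $Q\to\infty$ shows that $\Theta(\theta)+\theta^{1/m}$ is convex. Hence $\Theta$ is strictly convex.

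In physical coordinates, both examples are surfaces of revolution. The height of the surface is $\Phi(u_3)=u_3r(u)$, where $\Phi'(x)=(1-x)^L$ or $\Phi'(x)=(1-x^2)^{L/2}$. Away from the poles $\Phi'>0$, so the normal is not vertical, and the horizontal circle through the point has nonzero normal curvature. At the south pole of $r_1$ we have $\Phi'(-1)\ne0$, so the height has a nondegenerate minimum. Thus $\mu=2$ at every point other than a flat pole, and Lemma 2 with $J=2$ gives $S(W)\ll R^{5/3}$.

At the north pole, $\Phi(1)-\Phi(u_3)$ vanishes to order $m$ in $1-u_3$. The squared distance from the axis vanishes to order one. For a suitable Euclidean norm on the plane, therefore,
$$\zeta(s)=h-|s|^{2m}+O(|s|^{2m+2}).$$
Fix $\lambda\ge1$, and put $\rho_0=\lambda R^{-1/(2m)}$ and $\theta=Rh+t_3$. By (4) with $\mu=2m$ and $J=2$, the part of $S(W)$ with cutoff $1-\chi(|s|/\rho_0)$ is
$$O\big(R^{5/3}+\lambda^{2-m}R^{2-1/m}\big),$$
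with a constant independent of $\lambda$.

In the remaining part substitute $s=R^{-1/(2m)}y$. The points $y$ form a grid with $R^{2-1/m}$ points per unit area, and $\zeta_k=\theta-|y|^{2m}+o(1)$ on $|y|\le2\lambda$. The points where $\theta-|y|^{2m}$ is within $\eta$ of an integer lie in $O_\lambda(1)$ annuli or discs, of total area $O_\lambda(\eta^{1/m})$. Outside them the summand is uniformly continuous. Uniformly in $t$, this part is therefore
$$R^{2-1/m}\Big\{\kappa W(0)\int_0^\infty\chi(\sqrt x/\lambda)\,\psi(\theta-x^m)\,dx+o(1)\Big\},$$
where $\kappa$ is the area of the unit disc of the norm.

By the second mean value theorem, the integral tends to $\Theta(\theta)$ uniformly as $\lambda\to\infty$. Let $R\to\infty$ and then $\lambda\to\infty$. □
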